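# The Influence Function Without Local Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influence function of an estimator is often calculated by differentiating its probability limit toward a smoothed point mass. Ichimura and Newey justify this calculation for locally regular estimators. We drop local regularity and assume only asymptotic linearity at every distribution in the model. What remains depends on whether a smoothness inequality is strict. For positive densities on $[0,1]$ with Hölder smoothness at least $s$, the calculation with kernels of that smoothness is always correct on a dense open set. For smoothness greater than $s$, we construct an estimator with a weakly continuous probability limit for which the calculation goes through and gives a wrong answer at every distribution. This happens for all kernels in a standard family whose smoothness is close enough to $s$, where how close depends on the distribution. On any one mixture path in the model, the derivative can exist and be wrong at only countably many points. When the direction may vary with the distribution, it can exist and be wrong on all but an arbitrarily small fraction of the four cell multinomial model.

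## 1 Introduction

Many semiparametric estimators behave in large samples like the average of an influence function. That function is used for standard errors, local policy effects, and measures of sensitivity. Deriving it from a stochastic expansion can be hard, so it is useful to obtain it from the probability limit (plim) of the estimator.

Newey (1994) developed this approach, building on Van der Vaart (1991). Ichimura and Newey (2022, henceforth IN) reduced it to two steps. Step I differentiates the plim along a mixture of the true distribution with a smooth distribution. Step II lets the smooth distribution collapse to a point. Their Theorem A2 validates these steps for estimators that are asymptotically linear and locally regular.

Local regularity is a statement about drifting sequences of distributions, and it is not a primitive condition. A typical asymptotic theorem gives instead an expansion at each fixed distribution in a model. This paper asks how far that information can replace local regularity.

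The classical theory suggests that little should be lost. The Hodges estimator is irregular at one point. Le Cam (1953) and Bahadur (1964) showed that superefficiency in a smooth parametric model is confined to a null set, and Vovk (2009) showed that it is confined to a countable set when the parameter is scalar. Those results concern estimators of a given smooth parameter. In the setting of IN the target is whatever the estimator converges to, and its smoothness is part of the question.

We find that everything can be lost. Take the positive densities with Hölder smoothness greater than $s$. We construct an estimator that is asymptotically linear at all of them and locally regular at none. A jump in the plim would destroy regularity in a way that shows up in Step I. Our example gives no such warning. Its plim is weakly continuous, and at every distribution there are kernels of the kind proposed by IN for which the mixtures stay in the model and both steps have limits. The answer differs from the influence function by any centered continuous function chosen in advance. If "greater than $s$" is changed to "at least $s$" no such example exists.

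There are earlier negative results of other kinds. Brown, Low, and Zhao (1997) obtain superefficiency at every point in nonparametric function estimation, where rates are slower than root-$n$. Ritov and Bickel (1990) show that a pathwise differentiable functional need not be root-$n$ estimable. Cerreia-Vioglio et al. (2024) give functionals whose point mass derivatives do not represent their Gateaux differentials, and Graham and Rotnitzky (2026) show that functionals of inverse problems can be discontinuous along submodels. Here a root-$n$ estimator, its influence function, and the calculated derivative all exist, and the last two disagree throughout the model.

The contributions of this paper are to i) show that an estimator that is asymptotically linear throughout a model is regular within each of countably many closed submodels, and deduce versions of Theorem A2 that do not assume regularity; ii) construct the example that fails everywhere; iii) determine exactly which increasing unions of compactly embedded Banach spaces allow failure everywhere; iv) give a condition on the plim alone that rules out such failure in the Hölder case; and v) show that the failure set need not be null even in a multinomial model.

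Section 2 gives the positive results. Section 3 gives the main example and its limits. Section 4 considers the measure of the failure set, and Section 5 concludes. The Appendices contain the proofs.

## 2 What Asymptotic Linearity Implies

The observations $W_1,\dots,W_n$ are i.i.d. with distribution $F$ in a set $\mathcal F$. The estimator $\hat\theta$ is real valued and has plim $\theta(F)$.

**Assumption 1:** *For every $F\in\mathcal F$ there is $\psi_F$ such that, under $F$,*
$$
\sqrt n\{\hat\theta-\theta(F)\}=\frac1{\sqrt n}\sum_{i=1}^n\psi_F(W_i)+o_p(1),\qquad E_F[\psi_F]=0,\quad E_F[\psi_F^2]<\infty. \tag{2.1}
$$

No uniformity, continuity, or measurability in $F$ is imposed.

For a distribution $H$ let $F_\tau=(1-\tau)F+\tau H$, and let $d/d\tau$ denote the right derivative at zero. Step I rests on the formula
$$
\frac{d\theta(F_\tau)}{d\tau}=\int\psi_F\,dH. \tag{2.2}
$$
When we say that (2.2) holds we include the existence of the derivative. In Step II, $H$ has density $\sigma^{-1}K((x-w)/\sigma)$ for a bounded kernel $K$ with compact support, and $\sigma\to0$. If $F$ has a Lebesgue density bounded away from zero on an interval, the right side of (2.2) tends to $\psi_F(w)$ for almost every $w$ in that interval.

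The estimator is locally regular along $F_\tau$ if $\sqrt n\{\hat\theta-\theta(F_{\tau_n})\}$ has the same limit law under $F_{\tau_n}$ for all $0\le\tau_n=O(n^{-1/2})$. Suppose that $dH/dF$ is bounded. The proof of Theorem A2 of IN shows that local regularity implies (2.2). It also shows, from (2.1) alone, that $\sqrt n\{\hat\theta-\theta(F)-\tau_n\int\psi_F\,dH\}$ has the same normal limit under all these sequences. Thus (2.2) and local regularity along the path are equivalent.

### 2.1 Regularity on Closed Submodels

Consider the distributions at which the estimator obeys one fixed root-$n$ error bound,
$$
\mathcal F_N=\left\{F\in\mathcal F:\ \Pr\nolimits_F\left(\sqrt n\,|\hat\theta-\theta(F)|>N\right)\le\tfrac14\ \text{ for all } n\ge N\right\}.
$$
A wrong derivative produces a standardized bias proportional to $c$ at alternatives a distance $c/\sqrt n$ away. Inside $\mathcal F_N$ that bias is bounded however large $c$ is. This observation leads to the following result.

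**Proposition 1:** *Under Assumption 1 the sets $\mathcal F_N$ increase to $\mathcal F$ and are closed in $\mathcal F$ for total variation. Suppose that $F,G_1,G_2,\ldots\in\mathcal F_N$, that $dG_i/dF=1+S_i$ with $|S_i|\le1$, and that $0<\delta_i=E_F[S_i^2]^{1/2}\to0$. Then*
$$
\theta(G_i)-\theta(F)=\int\psi_F\,dG_i+o(\delta_i).
$$

So $\psi_F$ is always the derivative of the plim within a closed submodel containing $F$. When $dH/dF$ is bounded, the derivative in (2.2) can exist and be wrong only if the path leaves every such $\mathcal F_N$ at once.

### 2.2 Local and Global Effects Along a Path

Fix distinct distributions $F_0$ and $H$, and let $F_t=(1-t)F_0+tH$. For $0<t<1$ both $F_0$ and $H$ have bounded densities with respect to $F_t$. When $F_t\in\mathcal F$ we can therefore define
$$
g(t)=\int\psi_{F_t}\,d(H-F_0).
$$
Equation (2.2) at $F=F_t$ says that the right derivative of $t\mapsto\theta(F_t)$ is $g(t)$.

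**Proposition 2:** *Suppose that Assumption 1 holds for $\mathcal F=\{F_t:0\le t\le1\}$.*

*i) There are at most countably many $t\in(0,1)$ at which the right derivative of $\theta(F_t)$ exists and differs from $g(t)$.*

*ii) If $\theta(F_t)$ is continuous on $[0,1]$ and $g$ is Lebesgue integrable, then*
$$
\theta(H)-\theta(F_0)=\int_0^1 g(t)\,dt.
$$

Part i) is a counterpart of Vovk's theorem for a plim that is not assumed to be smooth. Part ii) shows that integrating local effects to obtain a global effect, as in Mukhin (2019), does not require local regularity on a mixture path. Its proof uses countability, and a null exceptional set would not suffice.

Continuity cannot be omitted from ii). For bounded $W$ with sample mean $\bar W$, the estimator $1(\bar W\le n^{-1/4})$ has plim $1(E_F[W]\le0)$ and influence function zero everywhere.

### 2.3 Complete Models

Let $\mu$ be a probability measure and let $V$ be a Banach or Fréchet space that is continuously embedded in $L^\infty(\mu)$. Write $\mathcal F(V)$ for the $\mu$-densities in $V$ that are bounded away from zero, with the topology of $V$. We identify distributions with their densities.

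**Proposition 3:** *If Assumption 1 holds on $\mathcal F(V)$, there is a dense open subset of $\mathcal F(V)$ on which (2.2) holds for every $H$ with density in $V$. If Assumption 1 holds on the set of all $\mu$-densities, there is a dense open subset for total variation on which (2.2) holds for every $H$ with $dH/dF$ bounded.*

The proof combines Proposition 1 with Baire's theorem. Category arguments have been used before to obtain local uniformity from pointwise convergence; see Putter and van Zwet (1996).

One consequence concerns two estimators that satisfy Assumption 1 on $\mathcal F(V)$ and have the same plim. If $V$ is dense in $L^2(\mu)$, they have the same influence function on a dense open set.

## 3 Failure at Every Distribution

From now on $W\in[0,1]$. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $C^s$ be the space of $k$ times continuously differentiable functions whose $k$th derivative is $\alpha$-Hölder. Its usual norm is denoted $\|\cdot\|_s$, and its closed balls are compact in the sup norm. With $\mu$ equal to Lebesgue measure, define
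$$
\mathcal F^s=\mathcal F(C^s)\quad(s>0),\qquad \mathcal F^{s+}=\bigcup_{r>s}\mathcal F^r\quad(s\ge0).
$$
Both models are convex. The second has the form of many conditions for root-$n$ consistency, which ask that smoothness exceed a threshold. Proposition 3 applies only to the first.

### 3.1 The Estimator

Let $\mathcal P$ be the set of all distributions on $[0,1]$. It is compact for weak convergence, which is metrized by
$$
\rho(F,G)=\sum_{j\ge1}2^{-j}|M_j(F)-M_j(G)|\le1,\qquad M_j(F)=E_F[W^j].
$$
The empirical distribution $\hat F$ satisfies $E_F[\rho(\hat F,F)]\le n^{-1/2}$.

Call a functional *elementary at $G$* if, on some weak neighborhood of $G$, it is a $C^\infty$ function of finitely many $M_j$. By the delta method its value at $\hat F$ is then asymptotically linear at $G$, with a polynomial influence function. By the chain rule it satisfies (2.2) at $G$ for every $H$.

Let $\mathcal C_1\subset\mathcal C_2\subset\cdots$ be nonempty compact subsets of $\mathcal P$. Let $\theta_\ell$ be continuous on $\mathcal P$, zero on $\mathcal C_\ell$, elementary at every point outside $\mathcal C_\ell$, and bounded in absolute value by $\varepsilon2^{-\ell}$. We use the estimator
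$$
\hat\theta=\sum_{\ell\ge1}\theta_\ell(\hat F)\,1\{\rho(\hat F,\mathcal C_\ell)>n^{-1/4}\}. \tag{3.1}
$$
The threshold is that of Hodges. Consistent pretests for weakly closed sets are familiar from Dembo and Peres (1994).

For $F\in\bigcup_\ell\mathcal C_\ell$ let $m(F)$ be the first $\ell$ with $F\in\mathcal C_\ell$. With probability approaching one $\rho(\hat F,F)\le n^{-1/4}$, and then all terms with $\ell\ge m(F)$ vanish. The finitely many other indicators equal one with probability approaching one, since $\rho(F,\mathcal C_\ell)>0$ for $\ell<m(F)$.

It follows that Assumption 1 holds on $\bigcup_\ell\mathcal C_\ell$. The plim is $\theta=\sum_\ell\theta_\ell$, which is weakly continuous. The influence function $\psi_F$ is a polynomial, and
$$
\frac{d}{d\tau}\sum_{\ell<m(F)}\theta_\ell(F_\tau)=\int\psi_F\,dH\qquad\text{for every }H. \tag{3.2}
$$
The terms with $\ell\ge m(F)$ do not affect the influence function. They do affect Step I when the path leaves $\mathcal C_\ell$, and Appendix B shows that their derivatives can be prescribed.

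### 3.2 The Calculation

We use the kernels
$$
K_a(u)=c_a(1-u^2)^a\,1(|u|\le1),\qquad a>0,
$$
where $c_a$ normalizes the integral to one. The values $a=1,2,3$ give the Epanechnikov, biweight, and triweight kernels. For $0<\sigma<\min\{w,1-w\}$ let $H_{a,w,\sigma}$ have density $\sigma^{-1}K_a((x-w)/\sigma)$. This density belongs to $C^a$. Hence for $a>s$ and $F\in\mathcal F^{s+}$ the mixture $F_\tau$ is in $\mathcal F^{s+}$ for all $0\le\tau<1$.

**Proposition 4:** *Let $s\ge0$ and $\varepsilon>0$, and let $\chi$ be continuous on $[0,1]$. There is an estimator with $|\hat\theta|\le\varepsilon$ that has the following properties.*

*i) Assumption 1 holds on $\mathcal F^{s+}$, the plim is weakly continuous, and every $\psi_F$ is a polynomial.*

*ii) For every $F\in\mathcal F^{s+}$ there is $a(F)>s$ such that, for all $a\in(s,a(F))$, all $w\in(0,1)$, and all $0<\sigma<\min\{w,1-w\}$,*
$$
\frac{d}{d\tau}\theta\big((1-\tau)F+\tau H_{a,w,\sigma}\big)=\int\{\psi_F+\chi-E_F[\chi]\}\,dH_{a,w,\sigma}.
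$$

*In particular, Steps I and II with any such kernel return $\psi_F(w)+\chi(w)-E_F[\chi]$.*

**Example 1:** Take $\chi(w)=w$. At every $F\in\mathcal F^{s+}$ the calculation returns a continuous function with mean zero, and this function is wrong at every $w\in(0,1)$ except $E_F[W]$. The kernels satisfy the conditions of Lemma A1 of IN, and $\psi_F$ is continuous. Thus every hypothesis of their Theorem A2 other than local regularity holds at every $F$, while its conclusion fails at every $F$.

The bound $\varepsilon$ is arbitrary. Consider any estimator that satisfies Assumption 1 and (2.2) throughout $\mathcal F^{s+}$. Adding our $\hat\theta$ changes it by at most $\varepsilon$ in every sample, preserves Assumption 1, and makes (2.2) fail at every distribution.

Two features of Proposition 4 are unavoidable. For $s>0$ the model cannot be enlarged to $\mathcal F^s$, by Proposition 3 with $V=C^s$. Also, no single kernel $K_a$ with $a>s$ can fail at every distribution. Proposition 3 with $V=C^a$ shows that this kernel gives the right answer on a dense open subset of $\mathcal F^a$.

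### 3.3 Which Models Allow Failure Everywhere

The contrast between $\mathcal F^s$ and $\mathcal F^{s+}$ is an instance of an exact criterion.

**Assumption 2:** *$V_1\subset V_2\subset\cdots$ are Banach spaces of continuous functions on $[0,1]$ that contain the constants and whose closed unit balls are compact in the sup norm. The model is $\mathcal F=\bigcup_\ell\mathcal F(V_\ell)$.*

**Proposition 5:** *Under Assumption 2 the following are equivalent.*

*i) The sequence of sets $V_\ell$ is eventually constant.*

*ii) For every estimator satisfying Assumption 1 there is at least one $F\in\mathcal F$ at which (2.2) holds for all $H\in\mathcal F$.*

*When i) fails there is an estimator satisfying Assumption 1, with weakly continuous plim, such that for every $F\in\mathcal F$ some $H\in\mathcal F$ has $d\theta(F_\tau)/d\tau=1+\int\psi_F\,dH$.*

### 3.4 A Condition on the Probability Limit

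In Proposition 4 the derivative exists toward every smoothed point mass used in the calculation. One might try to strengthen the example so that it exists toward every distribution in the model. The next result shows that this is impossible.

**Proposition 6:** *Suppose that Assumption 1 holds on $\mathcal F^{s+}$, that $\theta$ is continuous in the sup norm, and that $d\theta(F_\tau)/d\tau$ exists and is finite for all $F,H\in\mathcal F^{s+}$. Then for every $r>s$ there is a dense $G_\delta$ subset of $\mathcal F^r$ on which (2.2) holds for all $H\in\mathcal F^{s+}$.*

The derivative is not assumed to be linear or continuous in $H$, and the conclusion covers directions that are rougher than $F$. The two added conditions can be checked from the plim alone.

## 4 Failure on Sets of Large Measure

Proposition 3 makes the failure set nowhere dense in a complete model. Le Cam's theorem suggests that it should also be null, at least if we count only the points where the derivative exists. The next result shows that it need not be.

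**Proposition 7:** *Let $\varepsilon>0$. In each of the following cases there is an estimator that satisfies Assumption 1 on all of $\mathcal P$, has a weakly continuous plim, and has*
$$
\psi_F=0\qquad\text{and}\qquad\frac{d\theta(F_\tau)}{d\tau}=1
$$
*for every $F$ in a compact set $\mathcal C$.*

*i) For any given Borel probability measure $\Pi$ on the positive continuous densities, $\mathcal C$ can be chosen with $\Pi(\mathcal C)\ge1-\varepsilon$. Here $H$ is one fixed positive continuous density.*

*ii) In the simplex of distributions on four given points, $\mathcal C$ can be chosen in the interior with normalized Lebesgue measure at least $1-\varepsilon$. Here $H=H(F)$ is an interior point of the simplex that depends continuously on $F$.*

In ii), Proposition 3 rules out $\varepsilon=0$. The direction also has to vary with $F$. For a fixed $H$, Proposition 2 would leave only countably many points of $\mathcal C$ on each ray from $H$, so $\mathcal C$ would be null. The proof of ii) uses a Nikodym type family of disjoint segments due to Ambrosio, Kirchheim, and Pratelli (2004), who built on Larman (1971).

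## 5 Extensions and Conclusions

The positive results extend to vector estimators one coordinate at a time. Propositions 1–3 place no restriction on the sample space.

Given asymptotic linearity throughout the model, local regularity can be removed from the derivative formula of IN on a dense open subset of each complete model of Section 2.3. It can also be removed from the integrated formula when the plim is continuous along the path and the local effects are integrable. On $\mathcal F^{s+}$ there need be no distribution at which it can be removed for all admissible kernels. When regularity has not been verified, these results are a reason to use a $C^\infty$ kernel in Step II, since Proposition 3 then applies in every Hölder class.

Our estimators are constructed to show these limits, and we do not claim that an estimator in common use fails everywhere. We have not determined whether Proposition 7 ii) holds with three support points.

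## Appendix A: Proofs for Section 2

**Proof of Proposition 1:** The sets are increasing. They cover $\mathcal F$ because (2.1) makes $\sqrt n\{\hat\theta-\theta(F)\}$ tight.

Let $G_i\in\mathcal F_N$ converge in total variation to $F\in\mathcal F$. For fixed $n\ge N$ the $n$-fold products also converge, so
$$
\limsup_i\ \Pr\nolimits_F\left(\sqrt n\,|\hat\theta-\theta(G_i)|>N\right)\le\tfrac14. \tag{A.1}
$$
Given $\eta>0$, we have $\Pr_F(|\hat\theta-\theta(F)|>\eta)<1/2$ for all large $n$. For such $n$ and large $i$ the complements of these two events intersect, which gives $|\theta(G_i)-\theta(F)|\le\eta+N/\sqrt n$. Hence $\theta(G_i)\to\theta(F)$. Fatou's lemma and (A.1) now give $F\in\mathcal F_N$.

For the expansion, fix $c>0$ and use the sample size $n=n_i=\lceil c^2/\delta_i^2\rceil$. The likelihood ratio of $G_i^n$ to $F^n$ has second moment
$$
(1+\delta_i^2)^n\le e^{c^2+1}.
$$
By the Cauchy–Schwarz inequality, events whose probability vanishes under $F^n$ also have vanishing probability under $G_i^n$. In particular this applies to the event that the remainder $R_n$ in the expansion (2.1) at $F$ exceeds one in absolute value.

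Let $v^2=E_F[\psi_F^2]$. Since $dG_i/dF\le2$, the variance of $\psi_F$ under $G_i$ is at most $2v^2$. For large $i$, under $G_i^n$, the three inequalities
$$
|R_n|\le1,\qquad\left|\frac1{\sqrt n}\sum_{k=1}^n\Big\{\psi_F(W_k)-\int\psi_F\,dG_i\Big\}\right|\le3v,\qquad\sqrt n\,|\hat\theta-\theta(G_i)|\le N
$$
fail with probabilities at most $o(1)$, $2/9$, and $1/4$ respectively. So all three hold for some sample. Substituting that sample in (2.1) gives
$$
\sqrt n\,\Big|\theta(G_i)-\theta(F)-\int\psi_F\,dG_i\Big|\le N+3v+1.
$$
Because $\sqrt n\ge c/\delta_i$,
$$
\limsup_i\ \delta_i^{-1}\Big|\theta(G_i)-\theta(F)-\int\psi_F\,dG_i\Big|\le\frac{N+3v+1}{c}.
$$
The left side does not depend on $c$. Let $c\to\infty$. *Q.E.D.*

**Proof of Proposition 2:** Let $T_N=\{t\in(0,1):F_t\in\mathcal F_N\}$. A subset of the line has at most countably many points that are isolated on the right. Let $T$ be the countable set of all such points of all the $T_N$.

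For $t\in(0,1)\setminus T$ there are $N$ and $t_i\downarrow t$, with $t_i>t$, such that $t$ and all $t_i$ lie in $T_N$. We have $dF_{t_i}/dF_t=1+(t_i-t)S$, where $S=d(H-F_0)/dF_t$ is bounded and nonzero. Proposition 1 gives
$$
\frac{\theta(F_{t_i})-\theta(F_t)}{t_i-t}\longrightarrow g(t). \tag{A.2}
$$
This proves i).

For ii) we adapt the proof of Theorem 7.21 in Rudin (1987). Fix $\eta>0$. By the Vitali–Carathéodory theorem there is an integrable lower semicontinuous $u$ with $u>g$ on $(0,1)$ and $\int u<\int g+\eta$. The function
$$
L(t)=\int_0^tu(x)\,dx-\theta(F_t)
$$
is continuous. By (A.2) and lower semicontinuity, every $t\in(0,1)\setminus T$ has a point $t'>t$ with $L(t')>L(t)$.

Suppose that $L(1)<L(0)$. Choose $y\in(L(1),L(0))$ outside the countable set $L(T)$, and let $t$ be the largest solution of $L(t)=y$. Then $t\in(0,1)\setminus T$ and $L<y$ on $(t,1]$, a contradiction. Therefore
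$$
\theta(H)-\theta(F_0)\le\int u<\int g+\eta.
$$
Let $\eta\to0$, and apply the same argument to $-\hat\theta$. *Q.E.D.*

**Proof of Proposition 3:** The set $\mathcal F(V)$ is open in the closed affine subspace $\{f\in V:\int f\,d\mu=1\}$, so it is a Baire space. Convergence in $V$ implies convergence in total variation, so each $\mathcal F_N$ is closed. Hence the union $\mathcal O$ of the interiors of the $\mathcal F_N$ is dense and open.

Let $F\in\mathcal O$ have density $f$, and let $H\ne F$ have density $h\in V$. For small $\tau$ the mixture $F_\tau$ lies in one fixed $\mathcal F_N$, and $dF_\tau/dF=1+\tau(h/f-1)$ with $h/f$ bounded. Proposition 1 gives (2.2).

The set of all densities is closed in $L^1(\mu)$, so it is also a Baire space and the same proof applies. *Q.E.D.*

## Appendix B: Construction of the Examples

The following lemma prescribes derivatives along a family of paths that leave a compact set and do not meet afterward. The smoothing step is a partition of unity argument in the manner of Whitney (1934).

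**Lemma B1:** *Let $\mathcal C\subset\mathcal P$ be nonempty and compact, and let $Z$ be a point or a nonempty open subset of a Euclidean space. Let $H:\mathcal C\times Z\to\mathcal P$ and $D:\mathcal C\times Z\to\mathbb R$ be continuous. Suppose that*
$$
\Gamma(F,z,\tau)=(1-\tau)F+\tau H(F,z)
$$
*is one-to-one on $\mathcal C\times Z\times(0,1/2]$ and takes no value in $\mathcal C$ there. Then for every $\varepsilon>0$ there is a continuous $\zeta:\mathcal P\to[-\varepsilon,\varepsilon]$ that is zero on $\mathcal C$, is elementary at every point outside $\mathcal C$, and satisfies*
$$
\frac{d}{d\tau}\zeta(\Gamma(F,z,\tau))=D(F,z)\qquad\text{for all }F\in\mathcal C,\ z\in Z.
$$

**Proof:** Write $Z$ as the union of nonempty compact sets $Z_k$, $k\ge1$. Choose $0<t_k\le1/(2k)$ such that $t_k|D|\le\varepsilon/(2k)$ on $\mathcal C\times Z_k$. Let
$$
A_k=\Gamma(\mathcal C\times Z_k\times[0,t_k]),\qquad A=\bigcup_kA_k.
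$$
Define $\zeta_0$ on $A$ by $\zeta_0(\Gamma(F,z,\tau))=\tau D(F,z)$. The hypothesis on $\Gamma$ makes this well defined, and $\zeta_0=0$ on $\mathcal C$.

Each $A_k$ is compact. The restriction of $\zeta_0$ to $A_k$ is continuous, because a continuous surjection between compact metric spaces is a quotient map. On $A_k$ we also have $\rho(\cdot,\mathcal C)\le t_k$ and $|\zeta_0|\le\varepsilon/(2k)$.

Any convergent sequence in $A$ has a subsequence that either stays in one $A_k$ or runs through sets $A_k$ with $k\to\infty$. In the second case its limit is in $\mathcal C$ and the values of $\zeta_0$ tend to zero. It follows that $A$ is closed and that $\zeta_0$ is continuous on $A$. By Tietze's theorem, extend $\zeta_0$ to a continuous map from $\mathcal P$ to $[-\varepsilon/2,\varepsilon/2]$.

For $G\notin\mathcal C$ consider the open neighborhood
$$
U_G=\left\{G':\ |\zeta_0(G')-\zeta_0(G)|<\tfrac\varepsilon2\rho(G',\mathcal C)^2,\quad\rho(G',G)<\tfrac12\rho(G,\mathcal C)\right\}.
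$$
It contains a set of the form $\{G':|M_j(G')-M_j(G)|<\delta\text{ for }j\le J\}$. So there is a smooth function $\beta_G\ge0$ of finitely many moments that is positive at $G$ and zero outside $U_G$.

For each $k\ge0$, cover the compact shell $\{2^{-k-1}\le\rho(\cdot,\mathcal C)\le2^{-k}\}$ by finitely many sets $\{\beta_G>0\}$ with $G$ in that shell. Let $G_i$ range over all the chosen centers. A function $\beta_{G_i}$ from shell $k$ vanishes wherever $\rho(\cdot,\mathcal C)>2^{-k+1}$, so the family is locally finite outside $\mathcal C$. Put $\zeta=0$ on $\mathcal C$ and
$$
\zeta=\frac{\sum_i\beta_{G_i}\,\zeta_0(G_i)}{\sum_i\beta_{G_i}}\qquad\text{outside }\mathcal C.
$$
Then $|\zeta|\le\varepsilon$, $\zeta$ is elementary outside $\mathcal C$, and
$$
|\zeta-\zeta_0|\le\tfrac\varepsilon2\,\rho(\cdot,\mathcal C)^2\qquad\text{on }\mathcal P.
$$
This bound gives continuity at the points of $\mathcal C$. Since $\rho(\Gamma(F,z,\tau),\mathcal C)\le\tau$, it also gives $\zeta(\Gamma(F,z,\tau))=\tau D(F,z)+O(\tau^2)$. *Q.E.D.*

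**Proof of Proposition 4:** *The compact sets.* Let $s_\ell=s+1/\ell$, and let $\kappa_\ell\ge1$ bound the norm of the inclusion of $C^{s_\ell}$ in $C^{s_{\ell+1}}$. Put $R_1=\max\{1,\|1\|_{s_1}\}$ and $R_{\ell+1}=2\kappa_\ell R_\ell$. Define
$$
\mathcal C_\ell=\left\{f:\ \int f=1,\quad f\ge1/R_\ell,\quad\|f\|_{s_\ell}\le R_\ell\right\}. \tag{B.1}
$$
These sets are nonempty and increasing. They are compact in the sup norm and hence weakly compact.

Once $\|f\|_{s_\ell}$ is finite, the ratio $\|f\|_{s_\ell}/R_\ell$ falls by at least half at each step, as does $1/R_\ell$. Therefore $\bigcup_\ell\mathcal C_\ell=\mathcal F^{s+}$. Moreover, $F$ satisfies both inequalities in (B.1) strictly when $\ell>m(F)$.

*The paths do not meet.* Let
$$
Z^\ell=\{z=(a,w,\sigma):\ s<a<s_\ell,\ 0<\sigma<\min\{w,1-w\}\},
$$
and let $h_z$ be the density of $H_z$. The map $z\mapsto H_z$ is weakly continuous. Suppose that $p=(1-\tau)f+\tau h_z$ with $f\in\mathcal C_\ell$, $z\in Z^\ell$, and $0<\tau\le1/2$.

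The function $h_z$ belongs to $C^a$ and is $C^\infty$ away from the two interior points $w\pm\sigma$. At each of these points it vanishes on one side and is of exact order $(\text{distance})^a$ on the other. By Taylor's theorem, a $C^r$ function that vanishes on one side of a point is $O((\text{distance})^r)$ on the other. So for $r>a$, $h_z$ is not $C^r$ on any neighborhood of either point.

Consequently $p\notin\mathcal C_\ell$. The points near which $p$ fails to be $C^{s_\ell}$ are exactly $w\pm\sigma$, and $a$ is the largest exponent with $p\in C^a$. Thus $p$ determines $z$. If $p$ had two representations with weights $\tau$ and $\tau'$, then $(\tau-\tau')h_z\in C^{s_\ell}$, which forces $\tau=\tau'$. Then $f$ is determined as well. The hypothesis of Lemma B1 on $\Gamma$ holds.

*The functionals.* Let $\lambda_\ell(a)$ be zero outside $(s_{\ell+2},s_\ell)$, one at $s_{\ell+1}$, and linear on $[s_{\ell+2},s_{\ell+1}]$ and on $[s_{\ell+1},s_\ell]$. Then $\sum_\ell\lambda_\ell(a)=1$ for $s<a\le s_2$. Let $\theta_\ell$ be given by Lemma B1 for $\mathcal C_\ell$, $Z^\ell$, the bound $\varepsilon2^{-\ell}$, and
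$$
D_\ell(F,z)=\lambda_\ell(a)\int\chi\,d(H_z-F).
$$
Define $\hat\theta$ by (3.1). Then $|\hat\theta|\le\varepsilon$, and i) was shown in Section 3.1.

*The derivative.* Fix $F$, write $m=m(F)$, and set $a(F)=s_{m+1}$. Let $s<a<a(F)$ and $H=H_{a,w,\sigma}$. Let $L$ be the first index with $s_L\le a$, so that $L>m+1$. We split $\theta=\sum_\ell\theta_\ell$ into three parts.

First, the terms with $\ell<m$ have total derivative $\int\psi_F\,dH$ by (3.2).

Second, for $m\le\ell<L$ we have $F\in\mathcal C_\ell$ and $(a,w,\sigma)\in Z^\ell$. Each of these finitely many terms has derivative $\lambda_\ell(a)\int\chi\,d(H-F)$.

Third, the density of $H$ is in $C^{s_L}$, and $F$ satisfies the inequalities defining $\mathcal C_L$ strictly. So $F_\tau\in\mathcal C_L$ for all small $\tau$, and then every term with $\ell\ge L$ is zero.

Finally, $\lambda_\ell(a)=0$ for $\ell<m$ because $a<s_{m+1}\le s_{\ell+2}$, and $\lambda_\ell(a)=0$ for $\ell\ge L$ because $a\ge s_\ell$. Hence $\sum_{m\le\ell<L}\lambda_\ell(a)=1$, which proves ii). The last assertion follows by letting $\sigma\to0$, since $\psi_F$ and $\chi$ are continuous. *Q.E.D.*

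**Proof of Proposition 5:** Compactness of its unit ball makes each $V_\ell$ continuously embedded in $C[0,1]$. So i) implies ii) by Proposition 3.

Suppose that i) fails. Passing to a subsequence, assume that every inclusion $V_\ell\subset V_{\ell+1}$ is strict. The inclusions are continuous by the closed graph theorem. Define $R_\ell$ and $\mathcal C_\ell$ as in (B.1), using the norm of $V_\ell$. As before these compact sets increase to $\mathcal F$, and $F$ satisfies their defining inequalities strictly for $\ell>m(F)$.

Take an element of $V_{\ell+1}\setminus V_\ell$, add a large constant, and normalize. This gives $H_\ell\in\mathcal F(V_{\ell+1})$ with density $h_\ell\notin V_\ell$. Suppose that
$$
(1-\tau)f+\tau h_\ell=(1-\tau')f'+\tau'h_\ell,\qquad f,f'\in\mathcal C_\ell,\quad\tau,\tau'\in[0,1/2].
$$
Then $(\tau-\tau')h_\ell\in V_\ell$, so $\tau=\tau'$ and $f=f'$. Lemma B1 therefore applies with $Z$ a point, $H=H_\ell$, $D=1$, and the bound $2^{-\ell}$. Use the resulting $\theta_\ell$ in (3.1).

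At $F$ take $H=H_m$ with $m=m(F)$. The terms $\ell<m$ contribute $\int\psi_F\,dH$ to the derivative, and the term $\ell=m$ contributes one. The remaining terms vanish because $F_\tau\in\mathcal C_{m+1}$ for small $\tau$. This proves the last assertion and shows that ii) fails. *Q.E.D.*

**Proof of Proposition 7:** In each case we find $\mathcal C$ and $H$ to which Lemma B1 applies with $Z$ a point and $D=1$. The estimator is then
$$
\hat\theta=\zeta(\hat F)\,1\{\rho(\hat F,\mathcal C)>n^{-1/4}\}.
$$
With probability approaching one it equals zero when $F\in\mathcal C$ and equals $\zeta(\hat F)$ when $F\notin\mathcal C$. So it satisfies Assumption 1 on $\mathcal P$ with plim $\zeta$, and it has the stated properties on $\mathcal C$.

For i), the positive continuous densities form a Polish space in the sup norm. Hence there is a compact $\mathcal C$ with $\Pi(\mathcal C)\ge1-\varepsilon$. The linear span of $\mathcal C$ and the constants is a countable union of compact sets, so by Baire's theorem it is not all of $C[0,1]$. Choose a positive continuous density $h$ outside this span. The hypothesis on $\Gamma$ follows as in the proof of Proposition 5.

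For ii) we use the following theorem of Ambrosio, Kirchheim, and Pratelli (2004). There are a Borel set $M$ of full Lebesgue measure in $[-1,1]^3$ and a Borel map assigning to each $x\in M$ an open segment through $x$, with endpoints on the planes $x_3=-2$ and $x_3=2$, such that the segments of distinct points are disjoint.

Identify the simplex affinely with a tetrahedron in $\mathbb R^3$. Choose finitely many disjoint closed cubes in its interior that cover all but a fraction $\varepsilon/2$ of its volume. Place a rescaled copy of $M$ and its segments on each cube, and let $e(x)$ be the upward unit vector along the segment through $x$. By Lusin's theorem these copies of $M$ contain a compact set $\mathcal C$, of normalized measure at least $1-\varepsilon$, on which $e$ is continuous.

Put $H(x)=x+\eta e(x)$. Take $\eta>0$ smaller than half of each side length, half of each distance between cubes, and the distance from the cubes to the boundary. The closed segments from $x$ to $H(x)$, $x\in\mathcal C$, then lie in the interior of the simplex and are pairwise disjoint. Each contains its own starting point and so contains no other point of $\mathcal C$. This is the hypothesis on $\Gamma$. *Q.E.D.*

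## Appendix C: Derivatives in All Directions

**Proof of Proposition 6:** Fix a noninteger $b\in(s,r)$. We use the characterization of $C^b$ by sufficiently smooth wavelets on the interval, from Cohen, Daubechies, and Vial (1993). Order the wavelets by level and multiply those of level $j$ by $2^{-j(b+1/2)}$. This gives functions $e_i\in C^r$ such that $x\mapsto\sum_ix_ie_i$ is an isomorphism of $\ell^\infty$ onto $C^b$. The series converges in the sup norm, uniformly over $x$ in the cube $Q=[-1,1]^{\mathbb N}$.

Subtract from each $e_i$ its integral, and write $\Phi(x)=\sum_ix_ie_i$ for the resulting series. Rescale so that $\|\Phi(x)\|_\infty\le1$ on $Q$. Give $Q$ its compact product topology. Then $\Phi$ is continuous into $C[0,1]$, and its values are functions in $C^b$ with integral zero. Every such function is a positive multiple of some $\Phi(x)$ with $x\in Q$.

For $f\in\mathcal F^r$, $x\in Q$, and $0<\tau<\min f$, let
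$$
\Delta_\tau(f,x)=\frac{\theta(f+\tau\Phi(x))-\theta(f)}{\tau}.
$$
This is continuous in $x$. Since $f+c\Phi(x)\in\mathcal F^{s+}$ for small $c>0$, it has a finite limit $\Delta(f,x)$ as $\tau\downarrow0$.

Fix $\eta>0$. For an integer $J$ and a rational vector $q\in[-1,1]^J$, let $Q_{J,q}$ be the set of $x\in Q$ whose first $J$ coordinates equal $q$. Let $\mathcal A_{J,q}$ be the set of $f\in\mathcal F^r$ such that $f\ge2/J$ and
$$
|\theta(f+\tau\Phi(x))-\theta(f+\tau\Phi(x'))|\le\eta\tau\qquad\text{for all }x,x'\in Q_{J,q},\ 0<\tau\le1/J. \tag{C.1}
$$
These countably many sets are closed in $\mathcal F^r$ by continuity of $\theta$.

We claim that they cover $\mathcal F^r$. Given $f$, the closed sets
$$
\{x\in Q:\ |\Delta_\tau(f,x)-\Delta_{1/k}(f,x)|\le\eta/3\ \text{ for all }0<\tau\le1/k\},\qquad k>1/\min f,
$$
cover $Q$. By Baire's theorem one of them contains a nonempty open set. Shrink that open set so that $\Delta_{1/k}(f,\cdot)$ varies by at most $\eta/3$ on it. It then contains some $Q_{J,q}$ with $J\ge\max\{k,2/\min f\}$, and $f\in\mathcal A_{J,q}$. This proves the claim.

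By Baire's theorem in $\mathcal F^r$, the union $\mathcal O_{b,\eta}$ of the interiors of the $\mathcal A_{J,q}$ is dense and open. Let $\mathcal O$ be the dense open set given by Proposition 3 for $V=C^r$.

Take $f\in\mathcal O$ in the interior of $\mathcal A_{J,q}$, and take $y\in Q$. For $L\ge J$ put
$$
p_L=\sum_{i\le L}y_ie_i,\qquad x'=(q,0,0,\dots),\qquad x=(q,0,\dots,0,y_{L+1},y_{L+2},\dots),
$$
where each $y_i$ stays in coordinate $i$. The function $p_L-\Phi(x')$ is in $C^r$ and has integral zero. So $\tilde f_\tau=f+\tau\{p_L-\Phi(x')\}$ lies in $\mathcal A_{J,q}$ for small $\tau$. Also
$$
\tilde f_\tau+\tau\Phi(x)=f+\tau\Phi(y),\qquad\tilde f_\tau+\tau\Phi(x')=f+\tau p_L.
$$
Applying (C.1) at $\tilde f_\tau$ gives
$$
|\theta(f+\tau\Phi(y))-\theta(f+\tau p_L)|\le\eta\tau.
$$

Because $f\in\mathcal O$, the derivative of $\theta(f+\tau p_L)$ is $\int\psi_F\,p_L$. Hence $|\Delta(f,y)-\int\psi_F\,p_L|\le\eta$. Now $p_L\to\Phi(y)$ uniformly and $\psi_F$ is Lebesgue integrable, so
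$$
\Big|\Delta(f,y)-\int\psi_F\,\Phi(y)\Big|\le\eta\qquad\text{for all }y\in Q.
$$

Intersect $\mathcal O$ with the sets $\mathcal O_{b,\eta}$ over $\eta=1,1/2,1/3,\dots$ and over a sequence of nonintegers $b\downarrow s$. The result is a dense $G_\delta$ subset of $\mathcal F^r$. For $f$ in this set and $H\in\mathcal F^{s+}$ with density $h$, the difference $h-f$ is a positive multiple of some $\Phi(y)$ for one of these $b$. Equation (2.2) follows. *Q.E.D.*
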